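# Sparse coding is well-posed at every width, with or without linearity

Claude

*Autonomous unpublished manuscript*

***Abstract*—Uniqueness theorems for sparse coding typically assume that signals are linear mixtures and that the learned dictionary has bounded size. We remove both assumptions. Suppose that $k$ of $m$ hidden features are active at a time, that signals are an unknown bi-Lipschitz function of them, and that they are sampled densely on diverse supports. We prove that every code with at most $k$ active units and bounded distortion has a dedicated unit for each signed feature, however many units it has and however it is computed. The error is linear in the noise and the sample spacing, with constants depending only on the distortion. When all supports occur, every other unit responds only to a conjunction of features. The code then matches the true one unit by unit, on most supports and at moderate amplitudes, until the number of surplus units reaches order $(m/k)^2$. This threshold is sharp, and one more active unit destroys the guarantee. For linear dictionaries we obtain stable recovery from a single finite dataset against competitors of unbounded size. The main tool is a degree argument.**

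***Index Terms*—Sparse coding, dictionary learning, identifiability, overparameterization, sparse autoencoders, nonlinear source separation, topological degree**

## I. Introduction

SPARSE codes are learned in the hope that their units stand for the hidden causes of the data. Uniqueness theorems justify this hope when the signals are $k$-sparse linear combinations of $m$ vectors and the learner fits a dictionary of the right size [3], [4]. Garfinkle and Hillar [1] proved that the conclusion survives noise. They needed only $m$ supports, the intervals of length $k$ in a cyclic order. In practice, however, $m$ is unknown, learners use as many units as they can afford, and neither the data nor the learner need be linear.

We first set up a model that allows for all of this. Throughout, $1\le k<m$, the symbol $|\cdot|$ denotes the **maximum norm**, and $t_+=\max(t,0)$. Let $\mathcal H$ be a family of $k$-subsets of $[m]=\{1,\dots,m\}$. For $S\subseteq[m]$ put
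$$Q_S=\{a\in\mathbb R^m:\operatorname{supp}a\subseteq S,\ |a|\le1\},\qquad d_S(a)=\max_{j\notin S}|a(j)|.$$

**Definition 1.** *A **flat** is an intersection of one or more members of $\mathcal H$. The family has the **singleton intersection property** (SIP) [2] if every singleton is a flat. Samples $a_1,\dots,a_N\in\bigcup_{S\in\mathcal H}Q_S$ are **$\varepsilon$-dense** if, for each $S\in\mathcal H$, every point of $Q_S$ is within $\varepsilon$ of a sample in $Q_S$.*

The cyclic intervals have the SIP, and $|\mathcal H|\lceil1/\varepsilon\rceil^k$ samples suffice for density.

**Definition 2.** *A **code** consists of a finite set $U$ of **units** and nonnegative vectors $b_1,\dots,b_N\in\mathbb R^U$, each with at most $k$ nonzero entries. For $\kappa\ge1$, it is **$(\kappa,\varepsilon)$-faithful** if, for all $i,l$,*
$$|b_i-b_l|\le|a_i-a_l|+\varepsilon,\qquad |a_i-a_l|\le\kappa\,(|b_i-b_l|+\varepsilon).\tag{1}$$

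A signed coefficient counts as two units, its positive and negative parts. Nothing is assumed about the *width* $|U|$.

Any accurate Lipschitz autoencoder gives a faithful code. Suppose we observe $y_i$ within $\eta$ of $\varphi(a_i)$ in some normed space, where the unknown map $\varphi$ satisfies
$$\alpha|a-a'|\le\|\varphi(a)-\varphi(a')\|\le\beta|a-a'|.$$
Let $E$ be an encoder with at most $k$ active units, each $\Lambda$-Lipschitz. Suppose a $\Lambda'$-Lipschitz decoder, with $\Lambda\Lambda'\ge1$, recovers each $y_i$ from $E(y_i)$ to within $\eta$. By the triangle inequality, $b_i=E(y_i)/(\Lambda\beta)$ satisfies (1) with $\kappa=\Lambda\Lambda'\beta/\alpha$ and $\varepsilon=4\eta/\beta$.

**Question 1.** *Must a faithful code of arbitrary width contain the true features?*

**Question 2.** *What can its remaining units represent?*

For linear dictionaries with $m'\ge m$ columns, [1, Thm. 2] recovers the features if any $2k$ learned columns are independent. Its sample size grows like $\binom{m'}k$, so no one dataset serves for all $m'$. The later version [2] drops the independence assumption, but for $k\ge2$ it says nothing once $m'\ge2m$. Peng, Kleinberg and Garg [5] compare exact linear representations of different sizes under spark conditions, and Nelson, Karaletsos and Locatello [6] study linear decoders through restricted isometry. Nonlinear source separation is not identifiable in general [7]. Xu et al. [8] obtain exact identification from sparsity for piecewise linear mixtures of Gaussian causes. We know of no earlier stability theorem that permits both arbitrary width and arbitrary bi-Lipschitz mixing.

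Our main result answers both questions.

**Theorem 1.** *Let $\mathcal H$ have the SIP, let the samples be $\varepsilon$-dense, and let the code be $(\kappa,\varepsilon)$-faithful, where $0<\varepsilon\le(10\kappa)^{-3}$. Put*
$$\theta=10\kappa\varepsilon,\qquad\delta=64\kappa^2\varepsilon,\qquad r=1/(8\kappa),$$
*and call a sample **moderate** if $|b_i|\le r$. Then every sample with $|a_i|\le r/2$ is moderate. Moreover, each unit $u$ has a nonempty **carrier** $J(u)\subseteq[m]$ such that the following hold for all moderate samples $i,l$.*

1. *For each $j\in[m]$, exactly two units $u_j^+,u_j^-$ have carrier $\{j\}$. If $a_i$ is within $d$ of $\pm te_j$, where $0\le t\le r/2$, then $b_i(u)\le d+\delta$ for every $u\ne u_j^\pm$.*
2. *If $S\in\mathcal H$ does not contain $J(u)$, then $b_i(u)\le d_S(a_i)+\theta$.*
3. *For every flat $J$, at most $|J|$ entries of $b_i$ exceed $d_J(a_i)+\theta$.*
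4. *If every unit exceeding $\theta$ in $b_l$ also exceeds $\theta$ in $b_i$, then $d_S(a_l)\le\delta$ for every $S\in\mathcal H$ supporting $a_i$.*

Thus a code that is only required to use at most $k$ units must use a single unit on a single feature. At every width, its pattern of active units reveals which subspaces contain the signal. The constants do not involve $k$, $m$, $|U|$ or the signal dimension.

Call the $2m$ units $u_j^\pm$ *elementary*. Call $S\in\mathcal H$ *split* if it contains the carrier of some other unit. We say $\mathcal H$ has the *exchange property* if, whenever $j\in S\in\mathcal H$, some $S'\in\mathcal H$ satisfies $S\cap S'=S\setminus\{j\}$. The family of all $k$-subsets is an example.

**Theorem 2.** *Suppose also that $\mathcal H$ has the exchange property. Then each unit $u$ has signs $\sigma_j(u)$, for $j\in J(u)$, such that every moderate sample satisfies*
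$$b_i(u)\le\min_{j\in J(u)}\big(\sigma_j(u)a_i(j)\big)_++\delta.\tag{2}$$
*If $S$ is not split, then every moderate sample in $Q_S$ satisfies*
$$\kappa^{-1}(\pm a_i(j))_+-\delta\ \le\ b_i(u_j^\pm)\ \le\ (\pm a_i(j))_++\delta\qquad\text{for all }j\in[m],\tag{3}$$
*and all its other units are at most $\theta$. When $\mathcal H$ consists of all $k$-subsets, the proportion of split supports is at most*
$$(|U|-2m)\,\frac{k(k-1)}{m(m-1)}.$$

So $o(m^2/k^2)$ surplus units leave the code correct on almost every support. The freedom of scale in (3) is inherent, since a nonlinear code can multiply each coefficient by a slowly varying gain.

For linear dictionaries, Theorem 1 yields stable recovery with a sample size and an error constant independent of the learned dictionary's size (Theorem 3). We also determine exactly how much linear independence can replace quantitative stability (Theorem 4).

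Section II states the main lemma. Section III proves Theorems 1 and 2, and Section IV treats linear dictionaries. Section V shows that the hypotheses and the width threshold cannot be substantially relaxed. Section VI is a discussion, and Appendix A proves the main lemma.

## II. Preliminaries

For $T\subseteq U$, let $O_T$ be the orthant of nonnegative vectors supported in $T$, and let $\Sigma=\bigcup_{|T|\le k}O_T$. We write $z|_T$ for $z$ with its entries outside $T$ set to zero.

The proof in [1] finds learned supports by the pigeonhole principle, which is why it depends on their number. We find them topologically.

**Lemma 1 (Main Lemma).** *Let $Q=[-1,1]^k$. Let $f:Q\to\Sigma$ be $1$-Lipschitz and $g:\mathbb R^U\to\mathbb R^k$ be Lipschitz, with $|g(f(x))-x|\le\eta$ on $Q$. Suppose $c\in\Sigma$ and $|f(x)-c|\ge\rho>0$ on $\partial Q$. Then there is a family $\mathcal Z$ of $k$-subsets of $U$ such that:*

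*(a) if $T\in\mathcal Z$, $z\in O_T$ and $|z-c|<\rho$, then $z\in f(Q)$;*

*(b) if $|f(x)-c|<\rho-\eta$, then $f(x)$ is within $\eta$ of $O_T$ for some $T\in\mathcal Z$;*

*(c) if $|c|<\rho$, every $(k-1)$-subset of $U$ lies in an even number of members of $\mathcal Z$.*

Near $c$, therefore, the image of $f$ fills certain orthants completely and stays close to them. The idea of studying such an image through the support of a top-dimensional homology class comes from the theory of quasiflats, due to Kleiner and Leeb [9], Bestvina, Kleiner and Sageev [10], and Huang [11]. Appendix A gives a direct proof of the quantitative form needed here.

We next transfer the lemma to finite data. Assume the hypotheses of Theorem 1, which give
$$r\ge125\kappa^2\varepsilon.$$
We use this inequality without further comment. Fix a sample $o$ with $|a_o|\le\varepsilon$, and put $c=b_o$.

**Lemma 2.** *For each $S\in\mathcal H$ there is a nonempty family $\mathcal Z_S$ of $k$-subsets of $U$ with the following properties. Here $\mathcal K_S$ denotes the family of all subsets of its members.*

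*(P1) If $T\in\mathcal K_S$, $z\in O_T$ and $|z-c|<6r$, then some sample in $Q_S$ has its code within $3\varepsilon$ of $z$.*

*(P2) If $|b_i-c|+d_S(a_i)\le5r$, then $\{u:b_i(u)>d_S(a_i)+\theta\}\in\mathcal K_S$.*

*(P3) If $|c|<6r$, every $(k-1)$-set lies in an even number of members of $\mathcal Z_S$.*

*Proof.* We interpolate by McShane's formula [12]. With minima taken over the samples in $Q_S$, define for $u\in U$ and $j\in S$
$$f(x)(u)=\Big(\min_i\big(b_i(u)+|x-a_i|\big)-\varepsilon\Big)_+,\qquad g(z)(j)=\min_i\big(a_i(j)+\kappa|z-b_i|\big).$$
Then $f$ is $1$-Lipschitz and $g$ is $\kappa$-Lipschitz. Given $x\in Q_S$, choose a sample $a_l\in Q_S$ within $\varepsilon$ of it. By (1),
$$b_l(u)-3\varepsilon\le f(x)(u)\le b_l(u)\ \text{ for all }u,\qquad|g(b_l)-a_l|\le\kappa\varepsilon.\tag{4}$$
Hence $f(x)\in\Sigma$, and $|g(f(x))-x|\le3\kappa\varepsilon+\kappa\varepsilon+\varepsilon\le5\kappa\varepsilon$.

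If $|x|=1$, then $|a_l-a_o|\ge1-2\varepsilon$, so (1) and (4) give $|f(x)-c|\ge1/\kappa-6\varepsilon\ge6r$. Apply Lemma 1 with $\eta=5\kappa\varepsilon$ and $\rho=6r$. Part (a) and (4) give (P1), and part (c) gives (P3).

For (P2), take $x=a_i|_S$. By (1) and (4), $|b_i-f(x)|\le d_S(a_i)+5\varepsilon$. Thus $|f(x)-c|\le5r+5\varepsilon<\rho-\eta$. By part (b), $b_i$ is within $d_S(a_i)+\theta$ of some $O_T$ with $T\in\mathcal Z_S$, which proves (P2). Taking $i=o$ shows that $\mathcal Z_S$ is nonempty. □

Combining (P1) with (1), we see that for $z$ as in (P1) and any sample $l$,
$$d_S(a_l)\le\kappa\,(|b_l-z|+4\varepsilon).\tag{5}$$
Finally, if $J$ is the intersection of some family of sets $S$, then $d_J=\max_Sd_S$. This identity is why intersecting supports costs nothing in our constants.

## III. Nonlinear Identifiability

The noiseless case $k=1$ shows the mechanism. The hidden vectors form a star with $2m$ legs, and $\Sigma$ is a star with $|U|$ legs. A continuous injection must send the branch point to the branch point, and hence distinct legs into distinct legs. Extra legs in the target make no difference. The general proof begins in the same way.

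*Proof of Theorem 1.*

**The origin.** Let $T=\{u:c(u)>\varepsilon+\theta\}$. By (P2), $T\in\mathcal K_S$ for every $S$. Suppose $u\in T$, and put $z=c|_T+re_u$. By (P1), some sample $l$ has $|b_l-z|\le3\varepsilon$. Since $\bigcap\mathcal H=\emptyset$, (5) gives $|a_l|\le7\kappa\varepsilon$. Then (1) yields
$$r-3\varepsilon\le|b_l-c|\le9\kappa\varepsilon,$$
a contradiction. So $|c|\le11\kappa\varepsilon$, and every sample satisfies
$$|b_i|\le|a_i|+13\kappa\varepsilon,\qquad|a_i|\le\kappa\,(|b_i|+13\kappa\varepsilon).\tag{6}$$

In particular, samples with $|a_i|\le r/2$ are moderate. Also, (P3) now applies, and (P1) and (5) apply whenever $|z|\le2r$. The conclusion of (P2) holds whenever $|b_i|\le2r$: either $d_S(a_i)\le2r$ and its hypothesis is met, or the set in question is empty.

**Carriers and claim 2.** Call $u$ *live* if $\{u\}\in\mathcal K_S$ for some $S$, and let $J(u)$ be the intersection of all such $S$. For other units put $J(u)=[m]$. Claim 2 follows from (P2).

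For a live unit $u$ and $s\in[0,r]$, use (P1) to choose a sample whose code is within $3\varepsilon$ of $se_u$. Write $p_u(s)$ for its hidden vector. By (5), (6) and (1),
$$\begin{gathered}d_{J(u)}(p_u(s))\le7\kappa\varepsilon,\qquad s-16\kappa\varepsilon\le|p_u(s)|\le\kappa(s+16\kappa\varepsilon),\\|p_u(s)-p_u(s')|\le8\kappa\varepsilon\quad\text{if }|s-s'|\le\varepsilon.\end{gathered}\tag{7}$$
Taking $s=r$ shows that $J(u)\ne\emptyset$.

**Claim 3.** Suppose a set $T$ of $|J|+1$ units exceeds the stated threshold. By (P2), $T\in\mathcal K_S$ for every $S\in\mathcal H$ containing $J$. Fix one such $S$, with its map $g$ from Lemma 2.

Apply the Borsuk–Ulam theorem to $z\mapsto g(z)|_J$ on the boundary of the cube $[0,r]^T$. We obtain $z,z'$ with $|z-z'|=r$ and $g(z)|_J=g(z')|_J$. Choose samples $l,l'$ in $Q_S$ with codes within $3\varepsilon$ of $z,z'$.

By (4), $a_l$ and $a_{l'}$ differ by at most $8\kappa\varepsilon$ on $J$. By (5), their entries outside $J$ are at most $7\kappa\varepsilon$ in magnitude. So (1) gives $r-6\varepsilon\le|b_l-b_{l'}|\le15\kappa\varepsilon$, a contradiction.

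**Claim 4.** The set $T=\{u:b_l(u)>\theta\}$ lies in $\mathcal K_S$, by (P2) applied to sample $i$. Taking $z=b_l|_T$ in (5) gives $d_S(a_l)\le14\kappa^2\varepsilon$.

**Claim 1.** Suppose $J(u)=\{j\}$. For $s\ge30\kappa\varepsilon$, (7) gives $|p_u(s)(j)|\ge14\kappa\varepsilon$. This entry moves by at most $8\kappa\varepsilon$ when $s$ moves by at most $\varepsilon$. It therefore has a constant sign $\sigma$ on $[30\kappa\varepsilon,r]$, which we call the sign of $u$.

As $s$ runs from $0$ to $r$ in such steps, $\sigma p_u(s)(j)$ starts within $16\kappa^2\varepsilon$ of zero and ends above $r/2$. Hence each point $\sigma te_j$ with $0\le t\le r/2$ is within $16\kappa^2\varepsilon$ of some $p_u(s)$. For $t=r/2$, the distance can be taken to be at most $8\kappa\varepsilon$. By (1), a sample within $d$ of $\sigma te_j$ has its code within $d+20\kappa^2\varepsilon$ of a multiple of $e_u$. It remains to show that exactly one unit has a given carrier $\{j\}$ and sign $\sigma$.

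Suppose $u\ne u'$ both do. Choose $p_u(s)$ and $p_{u'}(s')$ within $8\kappa\varepsilon$ of $\sigma(r/2)e_j$. By (1), $s\le|se_u-s'e_{u'}|\le23\kappa\varepsilon$. Then (7) gives $r/2-8\kappa\varepsilon\le39\kappa^2\varepsilon$, a contradiction.

For existence, take a sample $i$ within $\varepsilon$ of $\sigma(r/2)e_j$. By (6), its largest entry $s=b_i(u)$ lies in $(30\kappa\varepsilon,r]$. By claim 2, every $S\ni j$ contains $J(u)$, so $J(u)=\{j\}$. By claim 3, $|b_i-se_u|\le11\kappa\varepsilon$. Hence $|p_u(s)-a_i|\le15\kappa^2\varepsilon<r/2-\varepsilon$, and $u$ has sign $\sigma$. □

*Proof of Theorem 2.*

**Conjunctions.** Units that are not live satisfy (2) by claim 2. Let $u$ be live and $j\in J(u)$. Consider a sample in $Q_S$ with $|b_i|\le2r$. Put $S'=S$ if $j\notin S$, and otherwise choose $S'\in\mathcal H$ with $S\cap S'=S\setminus\{j\}$. Then $\{u\}\notin\mathcal K_{S'}$, so (P2) gives
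$$b_i(u)\le|a_i(j)|+\theta.\tag{8}$$
Let $\sigma_j(u)$ be the sign of $p_u(r)(j)$, and put $\delta_0=30\kappa^2\varepsilon$. We claim that
$$b_i(u)\le\big(\sigma_j(u)a_i(j)\big)_++\delta_0\qquad\text{whenever }|b_i|\le3r/2.\tag{9}$$

We may assume $b_i(u)>\delta_0$. Let $T=\{v:b_i(v)>\theta\}\in\mathcal K_S$. The segment from $b_i|_T$ to $re_u$ lies in $O_T$, and its $u$-coordinate exceeds $\delta_0$ throughout. Mark points along it at spacing at most $\varepsilon$, and approximate them by (P1).

This gives a chain of samples from $a_i$ to $p_u(r)$ in which consecutive codes differ by at most $13\kappa\varepsilon$. Consecutive hidden vectors then differ by at most $14\kappa^2\varepsilon$. By (8), each has $j$th entry of magnitude at least $17\kappa^2\varepsilon$. The sign of that entry therefore never changes, and (8) gives (9). This proves (2).

**Supports that are not split.** For such an $S$, the only units occurring in $\mathcal K_S$ are among the $u_j^\pm$ with $j\in S$. By (P2), all others are at most $\theta$ on moderate samples in $Q_S$.

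No member of $\mathcal K_S$ contains both $u_j^+$ and $u_j^-$. Otherwise (P1) would give a sample with both near $r$, contrary to (9). So each member of $\mathcal Z_S$ selects one sign for every $j\in S$. By (P3), flipping one sign gives another member. Since $\mathcal Z_S$ is nonempty, it contains all $2^k$ selections.

Let $i$ be a moderate sample in $Q_S$ with $a_i(j)>0$. By (9), $b_i(u_j^-)\le\delta_0$. Form $z$ from $b_i$ by erasing all entries at most $\theta$, and then setting $z(u_j^+)=0$ and $z(u_j^-)=2\delta_0$. Its support lies in $\mathcal K_S$, so some sample $l$ has $|b_l-z|\le3\varepsilon$. By (9), $a_l(j)<0$. Therefore
$$a_i(j)\le|a_i-a_l|\le\kappa\big(b_i(u_j^+)+2\delta_0+4\varepsilon\big).$$
This is the lower bound in (3). The negative sign is symmetric, and the upper bound is (2).

**Counting.** Each of the $|U|-2m$ other units has a carrier with at least two elements. Such a carrier lies in at most a proportion $k(k-1)/(m(m-1))$ of all $k$-subsets. □

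**Remark 1.** The learner need not know $k$. By (P1), every code in Theorem 1 has a sample with exactly $k$ active units. So $k$ is the least sparsity at which a faithful code exists.

**Remark 2.** Nonnegative features are covered when all $k$-subsets occur and $m\ge2k+2$ is even. Pair the features arbitrarily, and regard each pair as the two signs of one feature. On the samples that activate no complete pair, this changes distances by a factor of at most two. Both theorems then apply with $2\kappa$ in place of $\kappa$, and every sample is covered by some pairing.

## IV. Unbounded Representation Dimension

We now return to the linear model of [1]. For $A\in\mathbb R^{n\times m}$, let $L_{2k}(A)$ be the largest $\lambda$ such that $|Ax|_2\ge\lambda|x|_2$ for all $2k$-sparse $x$. The *spark condition* is $L_{2k}(A)>0$. Write $V_S$ for the span of the columns of $A$ indexed by $S$. Throughout this section $\mathcal H$ has the SIP.

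**Theorem 3.** *Let $A$ have unit columns and $L_{2k}(A)\ge\lambda>0$. Fix $\Lambda\ge1$, put $\kappa=2k\Lambda/\lambda$ and $h=(10\kappa)^{-4}$, and let the samples be $h$-dense. Let $B$ have any number of unit columns. Suppose $k$-sparse real vectors $b_i$ satisfy*
$$|Aa_i-Bb_i|_2\le\varepsilon\le h,\qquad|b_i-b_l|\le\Lambda(|a_i-a_l|+h)\quad\text{for all }i,l.\tag{10}$$
*Then there is a matrix $P$, whose columns are signed standard basis vectors with distinct supports, such that*
$$|A_j-(BP)_j|_2\le100\kappa^3\varepsilon\qquad\text{for all }j\in[m].$$
*If $L_{2k}(B)\ge\lambda$, then the second condition in (10) follows from the first with $\Lambda=2k/\lambda$. In that case we also have*
$$|b_i-Pa_i|_2\le\lambda^{-1}(1+100\kappa^3|a_i|_1)\,\varepsilon.$$

For cyclic intervals, one set of $m(2k/\lambda)^{O(k)}$ samples thus works against all dictionaries with $L_{2k}(B)\ge\lambda$, of every size. The error no longer involves the sample spacing.

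*Proof.* Let $\hat b_i$ consist of the positive and negative parts of $b_i/\Lambda$. Since
$$\lambda|a_i-a_l|\le|b_i-b_l|_1+2\varepsilon\le2k\Lambda(|\hat b_i-\hat b_l|+h),$$
this code is $(\kappa,h)$-faithful. We use Sections II and III with $h$ in place of $\varepsilon$.

Fix $T\in\mathcal Z_S$, and let $W$ be the span of the columns of $B$ belonging to $T$. By (P1), some sample $l$ in $Q_S$ has $\hat b_l$ within $3h$ of $r\sum_{u\in T}e_u$. By (6), $|a_l|\le1/4$. For each $j\in S$, choose a sample $l_j$ in $Q_S$ within $h$ of $a_l+(r/2)e_j$. By (1), all these samples activate every unit of $T$, and hence no other unit.

The vectors $v_j=(2/r)(a_{l_j}-a_l)$ therefore satisfy
$$|v_j-e_j|_1\le16k\kappa h\le\tfrac12,\qquad\operatorname{dist}_2(Av_j,W)\le32\kappa\varepsilon.$$
Every $x$ supported in $S$ is a combination of the $v_j$ whose coefficients have $\ell_1$-norm at most $2|x|_1\le\kappa|Ax|_2$. So each unit vector of $V_S$ is within $\gamma=32\kappa^2\varepsilon<1$ of $W$. This forces $\dim W=k$. For subspaces of equal dimension, the largest distance from a unit vector of one to the other is symmetric: it is the sine of their largest principal angle. Hence the column $B_u$ of a unit $u$ is within $\gamma$ of $V_S$ whenever $\{u\}\in\mathcal K_S$.

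For each such $S$, choose $x_S$ supported in $S$ with $|B_u-Ax_S|_2\le\gamma$. Any two of these vectors differ by at most $2\gamma/\lambda$, so their entries outside $J(u)$ are at most $2\gamma/\lambda$ in magnitude. Consequently every live unit satisfies
$$\operatorname{dist}_2(B_u,V_{J(u)})\le\gamma+2k\gamma/\lambda\le64\kappa^3\varepsilon.$$
For $u=u_j^+$, one of $\pm B_u$ is thus within $64\sqrt2\,\kappa^3\varepsilon\le100\kappa^3\varepsilon$ of $A_j$. Different $j$ give different columns, because $|A_j\pm A_{j'}|_2\ge\lambda>200\kappa^3\varepsilon$. This defines $P$.

The last two assertions follow by applying $L_{2k}(B)\ge\lambda$ to the $2k$-sparse vectors $b_i-b_l$ and $b_i-Pa_i$. □

The spark condition on $B$ alone cannot replace the quantitative bound. Say that a dataset *determines $A$ at order $s$* if the following holds: every matrix $B$ that represents the data exactly and $k$-sparsely, and has no linear dependence among $s$ or fewer columns, contains a nonzero multiple of each column of $A$.

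**Theorem 4.** *Let $k\ge2$, and let $A$ satisfy the spark condition.*

*(a) There is a set of at most $m+k^3|\mathcal H|$ vectors $a_i$, independent of $A$, for which $\{Aa_i\}$ determines $A$ at order $3k$. If $n\ge3k-1$, no finite dataset does so at order $3k-1$.*

*(b) Draw the coefficients of each $a_i$ independently from a density on its support. Almost surely, $k^2$ samples per support determine $A$ at order $k(k+1)$. If $n\ge k(k+1)-1$, almost surely no finite number of samples does so at order $k(k+1)-1$.*

*Proof.* On each $S\in\mathcal H$, take $k^2$ vectors of which any $k$ are independent. Suppose their codes are given by a linear map $M_S$. We count zeros as in [13, Lem. 2]. A nonzero row of $M_S$ vanishes on at most $k-1$ of the vectors. The codes have at most $k^3$ nonzero entries in all, and $(k+1)(k^2-k+1)>k^3$. So $M_S$ has at most $k$ nonzero rows, and $V_S$ is spanned by $k$ columns of $B$.

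Under the spark condition, spans of at most $k$ columns intersect in the span of their common columns. Applying this to both matrices, over all $S\ni j$, shows that $A_j$ is a multiple of a column of $B$.

At order $k(k+1)$, the map $M_S$ exists because every linear relation among $k+1$ samples must also hold among their codes. At order $3k$, add the vectors $e_j$ and all initial truncations of the chosen vectors. Each truncation is the previous one plus a multiple of some $e_j$. These three-term relations hold among the codes, which again gives $M_S$.

For the negative statements, keep one nonzero sample from each line through the origin that contains one. Suppose any $q$ or fewer of those kept are independent. This always holds with $q=2$, and almost surely with $q=k$ in (b). For each kept sample $y$, put into $B$ a group of $k$ columns: $k-1$ independent Gaussian vectors, and a last one making their sum $y$.

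A set of at most $(q+1)k-1\le n$ columns contains at most $q$ complete groups. Replace the last column of each complete group by its sum. We obtain independent samples together with vectors having a joint density, so the set is almost surely independent. Almost surely no column of $B$ is parallel to a column of $A$. □

## V. Limits of Identifiability

Let $k\ge2$. Reconstruction alone does not identify features at large width. Giving each $V_S$ its own generic basis represents the data exactly without using any column of $A$. So the stability required by the first inequality in (1) cannot be dropped. The next result addresses the other hypotheses.

**Proposition 1.**

*(a) Let $\mathcal H$ consist of all $k$-subsets, and let $K\ge2$. Some $(24k^2,0)$-faithful code with at most $2m+8K^2m^2/k^2$ units splits all but a proportion $K/(K-1)^2$ of the supports, once the samples are sufficiently dense.*

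*(b) If $k+1$ active units are allowed, every $A$ satisfying the spark condition has a faithful code with an exact linear decoder, no column of which is parallel to a column of $A$.*

*(c) Any $N\le(\kappa/4k)^{k/2}$ samples have a $(\kappa,0)$-faithful code with only $2k$ units.*

Part (a) shows that the threshold $(m/k)^2$ is sharp up to constants. Theorem 1 needs $|\mathcal H|\lceil(10\kappa)^3\rceil^k$ samples. For $\kappa\ge16k^2$, part (c) shows that this dependence $\kappa^{\Theta(k)}$ is necessary for every choice of samples.

*Proof.* (a) We use the edgewise subdivision of a simplex [14]. Fix a set $R$ of $q=\min(m,\lceil Km/k\rceil)$ features. Features outside $R$ keep their two units.

Order the signed features $v=(j,\pm)$ with $j\in R$. Put $x_v=(\pm a(j))_+$ and $M=\sum_vx_v$, and cut $[0,M)$ into consecutive intervals $I_v$ of lengths $x_v$. For $v\le w$, introduce a unit
$$z_{vw}=\operatorname{length}\big(I_v\cap(I_w-M/2)\big).$$
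If $p\ge1$ intervals are nonempty, their $p-1$ inner endpoints, reduced modulo $M/2$, cut $[0,M/2)$ into at most $p$ pieces. So the whole code $z$ is $k$-sparse. It has a linear decoder, since $x_v=\sum_{w\ge v}z_{vw}+\sum_{w\le v}z_{wv}$.

When $a$ changes to $a'$, the endpoints defining $z_{vw}$ move by at most $\frac32|a-a'|_1$. Hence $|z-z'|\le6k|a-a'|$. Conversely, $|a-a'|\le2|z-z'|_1\le4k|z-z'|$. Thus $z/(6k)$ is $(24k^2,0)$-faithful. It has at most $2m+2q^2$ units.

For distinct $i,j\in R$, the vector $t(e_i+e_j)$ with $t>0$ activates a unit that is silent on all coordinate axes. By Theorems 1 and 2, every support containing two elements of $R$ is therefore split when $\varepsilon$ is small. If $q=m$, this is every support. Otherwise, for uniform $S$, the count $|S\cap R|$ has mean at least $K$ and variance at most its mean. Chebyshev's inequality finishes the proof.

(b) Take $R=[m]$ above, and discard units that are never active. Writing $A_v=\pm A_j$, the decoder column of $z_{vw}$ is $A_v+A_w$. For $v\ne w$, the spark condition shows that it is parallel to no column of $A$. At most one $z_{vv}$ is active at a time, since this requires $x_v>M/2$. Replace each $z_{vv}$ by two identical units with columns $A_v+\xi$ and $A_v-\xi$, for a generic vector $\xi$.

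(c) Let $G$ be a $k\times m$ matrix with independent entries uniform on $[-1,1]$, and put $t=N^{-2/k}$. For a nonzero difference $v$ of two samples, $|Gv|\le2k|v|$. Conditioning on all columns except one where $v$ is largest in magnitude gives $\Pr(|Gv|<t|v|)\le t^k=N^{-2}$. So some $G$ satisfies $|Gv|\ge t|v|$ for all such differences. The positive and negative parts of $Ga_i/(2k)$ form the required code. □

## VI. Discussion

The features of a sparse model lie where its subspaces cross. A stable code of minimal sparsity has no room to reproduce those crossings except where its own orthants meet. This explains why identifiability needs neither linearity nor a bound on the number of units. We close with three implications and an open problem.

**Sparse Autoencoders.** Wide autoencoders are observed to learn composite units [15], and to let specialized units absorb the activity of general ones [16]. In the setting of Theorem 2, such composite units are the only way in which a faithful code can depart from (3). A unit may fall silent when its feature is present, as in Proposition 1(a). On moderate samples, it cannot fire appreciably when its feature is absent.

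**Communication Theory.** It has been proposed that a brain region can decode sparse activity sent through a wiring bottleneck by learning a sparse code of what it receives [17]. Theorem 1 supports this proposal even when the channel and the receiving neurons are nonlinear, and the receiver does not know the size of the sending population.

**Comparing Devices.** Suppose two systems observe the same causes through different nonlinear sensors, and each learns a faithful code with $o(m^2/k^2)$ surplus units. If all supports occur, their elementary units correspond one to one. By (3), corresponding activities at moderate amplitudes are comparable on almost every support.

**Average-Case Guarantees.** Our results concern identifiability and do not supply a learning algorithm. Theorems 1–3 also require accuracy at every point of an exponentially large sample. Proposition 1(c) shows that such a sample size is unavoidable for general faithful codes. It remains to find natural classes of nonlinear encoders for which small average error on polynomially many samples gives the same conclusions at every width.

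## Appendix A: Combinatorial Topology

*Proof of Lemma 1.* All homology is reduced, with coefficients in $\mathbb Z/2$. Let $\Omega=\{z\in\Sigma:|z-c|<\rho\}$ and $\partial\Omega=\overline\Omega\setminus\Omega$. For $|T|\le k$, the set
$$\Omega_T=\{z\in\Omega:\operatorname{supp}z=T\}$$
is empty or an open box of dimension $|T|$. These boxes, together with a point $\infty$, are the cells of a CW structure on $\Omega^+=\overline\Omega/\partial\Omega$. There are no cells of dimension above $k$, so $H_k(\Omega^+)$ is the group of cellular $k$-cycles.

Define $F:Q/\partial Q\to\Omega^+$ by $F(x)=f(x)$ if $f(x)\in\Omega$, and $F(x)=\infty$ otherwise. It is well defined and continuous, since $\Omega$ is open in $\Sigma$ and misses $f(\partial Q)$. Let $[Q]$ be the fundamental class of the sphere $Q/\partial Q$, and define $\mathcal Z$ by
$$F_*[Q]=\sum_{T\in\mathcal Z}\Omega_T.$$

**(a)** The coefficient of $\Omega_T$ is the degree of the map obtained from $F$ by collapsing everything outside $\Omega_T$. A map of spheres with nonzero degree is onto. So $\Omega_T\subseteq f(Q)$ for $T\in\mathcal Z$. Since $f(Q)$ is compact, it also contains $\overline{\Omega_T}\supseteq O_T\cap\Omega$.

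**(c)** If $|c|<\rho$, all the cells are nonempty. Relative to $\infty$, the boundary of $\Omega_T$ is $\sum_{u\in T}\Omega_{T\setminus\{u\}}$. The assertion says exactly that $F_*[Q]$ is a cycle.

**(b)** Put $E=\bigcup_{T\in\mathcal Z}\overline{\Omega_T}$, a compact subset of $f(Q)$. Let
$$X=\{x\in Q:|f(x)-c|<\rho-\eta\},$$
an open subset of the interior of $Q$. We claim that $X\subseteq g(E)$.

The set $\partial\Omega$ is a finite union of closed boxes of dimension less than $k$. Its Lipschitz image $g(\partial\Omega)$ is therefore compact and has measure zero. If the claim fails, the nonempty open set $X\setminus g(E)$ contains a point $x\notin g(\partial\Omega)$. Choose an open cube $D\subset Q$ with center $x$ and radius $t$, so small that $\overline D$ misses $g(E\cup\partial\Omega)$ and $|f(x)-c|<\rho-\eta-t$. Since $f$ is $1$-Lipschitz,
$$y\in Q,\ |y-x|\le\eta+t\quad\Longrightarrow\quad f(y)\in\Omega,\ \text{ and hence }y\notin\partial Q.\tag{11}$$

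Let $D^+=\overline D/\partial D$. Define $G:\Omega^+\to D^+$ by $G(z)=g(z)$ if $z\in\Omega$ and $g(z)\in D$, and $G(z)=\infty$ otherwise. This map is continuous because $g(\partial\Omega)$ misses $\overline D$. It is constant on the closed cells indexed by $\mathcal Z$, so $G_*F_*[Q]=0$.

On the other hand, if $g(f(y))\in D$, then $|y-x|<\eta+t$, and (11) gives $f(y)\in\Omega$. Thus $G\circ F$ is just $g\circ f$ followed by the collapse of the complement of $D$. The straight-line homotopy from the identity to $g\circ f$ moves points by at most $\eta$, so by (11) it keeps $\partial Q$ outside $D$. Hence $G\circ F$ is homotopic to the collapse $Q/\partial Q\to D^+$, which has degree one. This contradiction proves the claim.

Finally, let $x\in X$ and write $x=g(z)$ with $z=f(x')\in E$. Then $|x-x'|\le\eta$, so $|f(x)-z|\le\eta$. □

## References

[1] C. J. Garfinkle and C. J. Hillar, "Sparse coding is well-posed for diverse enough samples," manuscript.

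[2] C. J. Garfinkle and C. J. Hillar, "On the uniqueness and stability of dictionaries for sparse representation of noisy signals," *IEEE Trans. Signal Process.*, vol. 67, 2019; arXiv:1606.06997.

[3] M. Aharon, M. Elad, and A. M. Bruckstein, "On the uniqueness of overcomplete dictionaries, and a practical way to retrieve them," *Linear Algebra Appl.*, vol. 416, 2006.

[4] C. J. Hillar and F. T. Sommer, "When can dictionary learning uniquely recover sparse data from subsamples?" *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[5] K. Peng, J. Kleinberg, and N. Garg, "A testable theory of atomic features," arXiv:2610.05794, 2026.

[6] W. Nelson, T. Karaletsos, and F. Locatello, "Toward identifiable sparse autoencoders," arXiv:2605.31245, 2026.

[7] A. Hyvärinen and P. Pajunen, "Nonlinear independent component analysis: Existence and uniqueness results," *Neural Networks*, vol. 12, 1999.

[8] D. Xu et al., "A sparsity principle for partially observable causal representation learning," in *Proc. ICML*, 2024.

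[9] B. Kleiner and B. Leeb, "Rigidity of quasi-isometries for symmetric spaces and Euclidean buildings," *Publ. Math. IHÉS*, vol. 86, 1997.

[10] M. Bestvina, B. Kleiner, and M. Sageev, "Quasiflats in CAT(0) 2-complexes," *Algebr. Geom. Topol.*, vol. 16, 2016.

[11] J. Huang, "Top-dimensional quasiflats in CAT(0) cube complexes," *Geom. Topol.*, vol. 21, 2017.

[12] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[13] J. E. Cohen and N. Gillis, "Identifiability of complete dictionary learning," *SIAM J. Math. Data Sci.*, vol. 1, 2019.

[14] H. Edelsbrunner and D. R. Grayson, "Edgewise subdivision of a simplex," *Discrete Comput. Geom.*, vol. 24, 2000.

[15] P. Leask et al., "Sparse autoencoders do not find canonical units of analysis," in *Proc. ICLR*, 2025.

[16] D. Chanin et al., "A is for absorption: Studying feature splitting and absorption in sparse autoencoders," arXiv:2409.14507, 2024.

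[17] G. Isely, C. Hillar, and F. Sommer, "Deciphering subsampled data: Adaptive compressive sampling as a principle of brain communication," in *Proc. NeurIPS*, 2010.
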